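# ABNORMAL POINTS OF CONTROL SYSTEMS ON SIMPLE LIE GROUPS. THE GENERIC CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the end-point mapping of a control system with a drift and $m$ unconstrained controls, generated on a homogeneous space $M$ by a real matrix group whose complexified Lie algebra is simple. Outside a proper algebraic subset of the finite-dimensional space of such systems, this mapping is 2-normal at every control and for every final time. If, in addition, $m\ge2$ and $m(m-1)/2$ is at least the rank of $M$, then generically the mapping is open everywhere and the Lagrange principle holds in normal form. For compact groups this threshold is exact: below it, for an open set of systems, openness in $L^\infty$ fails at suitable initial points and small final times. The proofs rest on a localization theorem that reduces algebraic degeneracies of arbitrary integrable controls to constant complex controls.

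## 1. Introduction

**1.** Let $G$ be a connected real matrix Lie group whose Lie algebra $\mathfrak g$ has a simple complexification $\mathfrak g_{\mathbb C}$. Let $M=G/H$ be a homogeneous space of dimension $k\ge1$. A tuple $(A,B_1,\dots,B_m)\in\mathfrak g^{m+1}$, a time $T>0$ and a point $x_0\in M$ determine the *end-point mapping*

$$F(u)=U(T)x_0,\qquad \dot U=\Big(A+\sum_{i=1}^m u_i(t)B_i\Big)U,\quad U(0)=I. \tag{1.1}$$

The controls are integrable and their values are not restricted. Our subject is the constraint in the problem

$$f(u)\to\min,\qquad F(u)=x_1. \tag{1.2}$$

This setting includes traceless bilinear systems in $\mathbb R^N\setminus\{0\}$ and the finite-level Schrödinger equation, both for states and for propagators.

**2.** A control $u$ is *abnormal* if $F'(u)$ is not onto. At such a control the multiplier rule holds trivially, with a zero coefficient at $f$. Arutyunov [1] obtained conditions that remain informative there: some multiplier has a Lagrangian Hessian of index at most $k$ (see also [2]). He introduced the 2-normal mappings and showed that for them his conditions become sufficient after an arbitrarily small perturbation. He also proved that a generic mapping $\mathbb R^n\to\mathbb R^k$, $n\gg k$, is 2-normal everywhere.

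Generic properties of abnormal trajectories were established by Bonnard and Kupka [4], Agrachev and Gauthier [5], and Chitour, Jean and Trélat [6, 7]. In particular, two controls generically suffice to exclude abnormal multipliers of finite index along nontrivial trajectories [7]. These proofs, like the one in [1], use transversality in a Whitney topology, where jets can be perturbed freely. The systems (1.1) have only finitely many parameters, so that method does not apply to them. They also have special abnormal extremals; see Montgomery [8]. We shall see that two controls do not always suffice.

The same difficulty is well known in quantum control. A *trap* is a local extremum of $J\circ F$, where $J$ is a function on $M$, that is not global. The argument of [9] for the absence of traps presupposes normality. De Fouquieres and Schirmer [10] showed that abnormal controls can be traps. Pechen and Il'in [12] excluded traps for a two-level system. Russell, Rabitz and Wu [11] argued that traps are exceptional, but their transversality argument perturbs time-dependent coefficients and leaves the class (1.1).

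**3.** In §3 we prove a substitute for transversality. If a trajectory of a linear control system lies in a projective variety, then this variety contains an equilibrium of a constant complex control, possibly a control at infinity. The proof adapts Bott's argument on holomorphic vector fields [13].

In §4 we count these equilibria. For every $m\ge1$, a generic system (1.1) is 2-normal for all $T$, $x_0$ and $u$. Suppose further that

$$m\ge2,\qquad \frac{m(m-1)}2\ge\rho, \tag{1.3}$$

where $\rho$ is the rank of $M$, defined in §2. Then a generic system has no abnormal multiplier of finite index at all.

In §5 we deduce, under (1.3), generic openness of $F$ and the normal multiplier rule. For instance, with generic Hermitian Hamiltonians, two control fields remove all traps for pure-state observables, in every dimension and for every final time. About $\sqrt{2N}$ fields do so for $N$-level gates. We also obtain smoothness of length minimizers for generic invariant distributions above an explicit rank. In §6 we show that (1.3) is the exact condition for generic openness when $G$ is compact.

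## 2. Notation and assumptions. The second variation

**1.** Put $n=\dim\mathfrak g$, and let $\ell$ be the rank of $\mathfrak g_{\mathbb C}$. Let $\langle\cdot,\cdot\rangle$ be minus the Killing form, extended bilinearly to $\mathfrak g_{\mathbb C}$. Orthogonality refers to this form. We write

$$\omega_p(Y,Y')=\langle p,[Y,Y']\rangle=\langle[p,Y],Y'\rangle,\qquad D=\operatorname{Lin}(A,B_1,\dots,B_m).$$

A property holds for a *generic* system if it holds outside the zero set of a nonzero polynomial on $\mathfrak g^{m+1}$. Our exceptional sets never depend on $T$, $x_0$, $u$ or the objective.

Let $\mathfrak h$ be the isotropy algebra of $x_0$, so that $T^*_{x_0}M=\mathfrak h^\perp$. Let $\chi:\mathfrak g_{\mathbb C}\to\mathbb C^\ell$ be given by real homogeneous generators of the invariant polynomials. The *rank* of $M$ is

$$\rho=\dim\chi(\mathfrak h^\perp).$$

It does not depend on $x_0$. We have $\rho=\ell$ for $M=G$. For a compact symmetric space, $\rho$ is the usual rank. In particular, $\rho=1$ for $\mathbb{CP}^{N-1}$ with $G=SU(N)$.

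The controls range over any vector space between $C_0^\infty=C_0^\infty((0,T),\mathbb R^m)$ and $L^1$. As in [1], a *local minimum* need only be local on each finite-dimensional affine subspace through the point. The functional $f$ is assumed to be $C^2$ on such subspaces. The *index* of a quadratic form is its negative index.

We use the following result.

**Theorem A** ([1, Theorem 3.1]). *Let $f$ and an $\mathbb R^k$-valued mapping $\Phi$ be $C^2$ near $0$ on the finite-dimensional subspaces of a vector space. Let $0$ be a local minimum of $f$ subject to $\Phi=0$. Then there is $(\lambda^0,\lambda)\ne0$, $\lambda^0\ge0$, such that $\lambda^0f+\lambda\Phi$ is stationary at $0$ and its Hessian is nonnegative on a subspace of $\operatorname{Ker}\Phi'(0)$ that has codimension at most $k$ in the whole space.*

An *abnormal multiplier* is a covector $\lambda\ne0$ with $\lambda\Phi'(0)=0$. Consider those for which $\lambda\Phi''(0)$ is nonnegative on a subspace of the kind just described. The mapping is *2-normal* at $0$ if their convex hull is pointed, that is, if no nonempty sum of them vanishes [1, §4].

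**2.** Fix $u$, and put

$$V_i(t)=U(t)^{-1}B_iU(t),\qquad V(t)v=\sum_i v_iV_i(t).$$

The solution for the control $u+v$ is $UW$, where $\dot W=(Vv)W$ and $W(0)=I$. Hence

$$\log W(T)=a(v)+\frac12\iint_{s<t}[V(t)v(t),V(s)v(s)]\,ds\,dt+O(\|v\|_{L^1}^3),\qquad a(v)=\int_0^TVv\,dt .$$

Choose a complement $\mathfrak m$ of $\mathfrak h$, and let $\pi:\mathfrak g\to\mathfrak m$ be the projection. For small $v$ define $\Phi(v)\in\mathfrak m$ by

$$W(T)x_0=e^{\Phi(v)}x_0.$$

Thus $\Phi$ represents $F(u+\cdot)$ in a chart, and $\Phi'(0)=\pi a$. The abnormal multipliers are the nonzero $\lambda\in\mathfrak h^\perp$ with $\langle\lambda,V_i(t)\rangle\equiv0$ for all $i$. The Hessian $\lambda\Phi''(0)$ differs from

$$Q_\lambda(v)=\iint_{s<t}\omega_\lambda(V(t)v(t),V(s)v(s))\,ds\,dt$$

by a quadratic form in $a(v)$. This difference does not affect finiteness of the index or of the rank.

The first assertion below is the Goh condition [14, 2].

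**Lemma 2.1.** *Let $\lambda$ be an abnormal multiplier and $p(t)=U(t)\lambda U(t)^{-1}$.*

(a) *If $Q_\lambda$ has finite index on $C_0^\infty$, then every $p(t)$ is orthogonal to $B_1,\dots,B_m$ and to $[D,D]$.*

(b) *If $Q_\lambda$ has finite rank on $C_0^\infty$, then there is an interval $\Delta$ such that $\omega_\lambda(V_i(t),V_j(s))=0$ for all $s,t\in\Delta$ and all $i,j$.*

*Proof.* (a) Suppose that $c=\omega_\lambda(V_i(t_0),V_j(t_0))\ne0$ at an interior point $t_0$. Let $v$ be smooth and compactly supported, with only the components $i,j$ nonzero. Put $v_\varepsilon(t)=\varepsilon^{-1}v((t-t_0)/\varepsilon)$. Then

$$Q_\lambda(v_\varepsilon)\to c\iint_{s<t}\big(v_i(t)v_j(s)-v_j(t)v_i(s)\big)\,ds\,dt,\qquad\varepsilon\to0.$$

The limit is negative when $v$ is the velocity of a suitably oriented simple closed plane curve. Such a $v$ has zero mean, so its translates supported in disjoint intervals are orthogonal for the limit form. The index of $Q_\lambda$ is therefore infinite, a contradiction.

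Thus $p(t)\perp[B_i,B_j]$. Differentiating $\langle p(t),B_i\rangle=0$ now gives $p(t)\perp[A,B_i]$.

(b) Consider the bilinear form

$$L(v,v')=\iint_{s<t}\omega_\lambda(V(t)v(t),V(s)v'(s))\,ds\,dt.$$

It is the sum of the polar form of $Q_\lambda$ and $\frac12\omega_\lambda(a(v),a(v'))$, so it has finite rank.

If no interval $\Delta$ exists, then for every $r$ there are times $s_1<t_1<\dots<s_r<t_r$ and indices $i_a,j_a$ with $\omega_\lambda(V_{i_a}(t_a),V_{j_a}(s_a))\ne0$. Evaluate $L$ on narrow bumps at $t_a$ and $s_b$ in these components. The resulting $r\times r$ matrix is triangular with nonzero diagonal. This contradicts finiteness of the rank. $\square$

**3.** The next statement is known; compare [3, Chapter 20]. We prove it by a penalty argument.

**Lemma 2.2.** *Suppose that every abnormal multiplier has a Hessian of infinite index on $C_0^\infty$. Then there are a finite-dimensional subspace $\mathcal N\subset C_0^\infty$ and a constant $C$ such that every small $b\in\mathfrak m$ equals $\Phi(v)$ for some $v\in\mathcal N$ with $|v|\le C|b|^{1/2}$.*

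*Proof.* The unit abnormal multipliers form a compact set. We can therefore choose $\mathcal N$ so that $\Phi'(0)\mathcal N=\operatorname{Im}\Phi'(0)$ and each of their Hessians has index greater than $k$ on $\mathcal N$. Restrict $\Phi$ to $\mathcal N$, and give $\mathcal N$ and $\mathfrak m$ Euclidean norms.

By compactness and continuity there is $\varepsilon\in(0,1)$ for which no pair $|v|\le\varepsilon$, $|\lambda|=1$ satisfies both of the following:

- $|\lambda\Phi'(v)|\le\varepsilon$;
- $\lambda\Phi''(v)+\varepsilon I\ge0$ on a subspace of codimension at most $k$.

For $|b|<\varepsilon^3/2$, minimize $|\Phi(v)-b|+\varepsilon|v|^2/2$ over $|v|\le\varepsilon$. Comparison with $v=0$ gives $\varepsilon|v|^2/2\le|b|$, so the minimizer is interior. If $\Phi(v)\ne b$, the first- and second-order conditions give both forbidden properties with $\lambda=(\Phi(v)-b)/|\Phi(v)-b|$. $\square$

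## 3. Localization at constant controls

Let $E$ and $\mathcal D$ be finite-dimensional complex vector spaces, and let a linear mapping $\mathcal D\to\operatorname{End}E$ be given. We write $\xi w$ for the action of $\xi\in\mathcal D$ on $w\in E$. The induced tangent vector at $z\in\mathbb P(E)$ is denoted by $\xi_z$. No commutation relations are assumed.

**Theorem 3.1.** *Let $\mathcal Y\subset\mathbb P(E)$ be a closed algebraic set. Let $w(t)$ be a nonzero solution of $\dot w=\xi(t)w$, where $\xi(t)\in\mathcal D$ is integrable. Suppose that $[w(t)]\in\mathcal Y$ and $\xi(t)\ne0$ on a set of positive measure. Then $\xi_z=0$ for some $z\in\mathcal Y$ and some nonzero $\xi\in\mathcal D$.*

We prove the theorem in two steps.

*Step 1. An algebraic vector field.* Let $\Theta$ be the given set of times. Choose a minimal closed algebraic set $Z\subset\mathcal Y$ that contains $[w(t)]$ for a subset of $\Theta$ of positive measure. Then $Z$ is irreducible.

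For almost every time $t$ in that subset, $[w(t)]$ is a smooth point of $Z$, the differential equation holds, and $t$ is an accumulation point of the subset. At these times the velocity is tangent to $Z$. Hence the linear mapping

$$\mathcal D\to T_z\mathbb P(E)/T_zZ,\qquad \xi\mapsto\xi_z,$$

has a nonzero kernel at $z=[w(t)]$. Having a nonzero kernel is a closed algebraic condition on the smooth part of $Z$. By minimality it holds at all smooth points.

On a nonempty Zariski open set the kernels form an algebraic vector bundle. On a smaller such set $Z_0$ they have a nowhere vanishing regular section $\xi(z)$. Thus $\vartheta(z)=\xi(z)_z$ is a holomorphic vector field tangent to $Z_0$. Put $d=\dim Z$. If $d=0$, then $\vartheta=0$ and the proof is complete.

*Step 2. The degree of $Z$.* Let $d\ge1$, and suppose that the conclusion is false. Let $\Gamma\subset\mathbb P(E)\times\mathbb P(\mathcal D)$ be the closure of the graph of $z\mapsto[\xi(z)]$. It is a compact variety of dimension $d$, birational to $Z$. By our supposition it lies in the open set

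$$\Omega=\{(z,[\xi]):\xi_z\ne0\}.$$

Fix a Hermitian product $(\cdot,\cdot)$ on $E$, linear in the first argument. Use the same notation for the Fubini–Study product. Define a smooth $(1,0)$-form on $\Omega$ by

$$\eta(\tau)=\frac{(\xi w,w)}{(w,w)}\cdot\frac{(\tau_1,\xi_z)}{(\xi_z,\xi_z)},\qquad z=[w],$$

where $\tau_1$ is the component of $\tau$ in $T_z\mathbb P(E)$. This expression is unchanged when $w$ or $\xi$ is rescaled. Put $\kappa=\bar\partial\partial\log|w|^2$. It is a nonzero constant multiple of the Fubini–Study form.

Pull these forms back to $Z_0$ by the graph mapping, and take a local holomorphic lift $w(z)$. The derivative of $w$ along $\vartheta$ is $\xi(z)w-\varphi w$, with $\varphi$ holomorphic. For $\beta=\partial\log|w|^2-\eta$ we obtain $\beta(\vartheta)=-\varphi$. Since $\vartheta$ is holomorphic,

$$\iota_\vartheta(\kappa-\bar\partial\eta)=\iota_\vartheta\bar\partial\beta=-\bar\partial\big(\beta(\vartheta)\big)=0.$$

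As $\vartheta$ vanishes nowhere, $(\kappa-\bar\partial\eta)^d=0$ on $Z_0$. On $\Omega$ we have

$$\kappa^d-(\kappa-\bar\partial\eta)^d=\bar\partial\psi,\qquad \psi=\eta\wedge\sum_{j=0}^{d-1}\kappa^j\wedge(\kappa-\bar\partial\eta)^{d-1-j}.$$

The form $\psi$ has type $(d,d-1)$, so $\bar\partial\psi=d\psi$ on the smooth part of $\Gamma$. An exact form has zero integral over a compact analytic subvariety, by Stokes' theorem for analytic varieties [15, Chapter 0]. Therefore

$$\int_Z\kappa^d=\int_\Gamma\kappa^d=0.$$

The left side is a nonzero multiple of $\deg Z$. This contradiction proves the theorem. $\square$

Below, $\mathcal D=\mathbb C^{m+1}$ acts through

$$X=X_\xi=\xi_0A+\xi_1B_1+\dots+\xi_mB_m,$$

and for (1.1) we take $\xi(t)=(1,u(t))$.

## 4. Generic systems. 2-normality and the index

**1.** The main results are as follows.

**Theorem 4.1.** *Let $m\ge1$. For a generic system (1.1), and for all $T$, $x_0$ and $u$, every abnormal multiplier has a Hessian of infinite rank on $C_0^\infty$. In particular, $F$ is 2-normal at every control.*

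**Theorem 4.2.** *Let (1.3) hold. For a generic system (1.1), and for all $T$, $x_0$ and $u$, every abnormal multiplier has a Hessian of infinite index on $C_0^\infty$.*

We prepare the proofs with a dimension count. It resembles the count for the commuting variety [17]. The facts about adjoint orbits that we use can be found in [16]. In this section dimensions are complex. It suffices to place the exceptional systems in a proper algebraic subset of $\mathfrak g_{\mathbb C}^{m+1}$, because the real systems are Zariski dense.

**2.** For $p\ne0$ put

$$\mathfrak n_p=\{X\in\mathfrak g_{\mathbb C}:[X,p]\in\mathbb Cp\}.$$

This is the Lie algebra of the stabilizer of the line $\mathbb Cp$. A reductive Lie algebra has finitely many nilpotent orbits, and each is invariant under scaling. By the Jordan decomposition, every $p\ne0$ therefore belongs, up to conjugation and scaling, to one of finitely many *standard families* of two types.

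*Type I.* The family is a single nilpotent element $p$. An $\mathfrak{sl}_2$-triple gives an element $h$ and its eigenspace grading $\mathfrak g_{\mathbb C}=\bigoplus_j\mathfrak g_j$, with $p\in\mathfrak g_2$. The operator $\operatorname{ad}p$ is injective on $\mathfrak g_j$ for $j<0$. Moreover,

$$h\in\mathfrak n_p\subset\bigoplus_{j\ge0}\mathfrak g_j\subset p^\perp. \tag{4.1}$$

*Type II.* Here $p=\zeta+\nu$. A Levi subalgebra $\mathfrak l$ with centre $\mathfrak z$ is fixed, and so is a nilpotent $\nu\in[\mathfrak l,\mathfrak l]$. The element $\zeta\in\mathfrak z$ has centralizer $\mathfrak l$, and one prescribed coordinate of $\zeta$ equals $1$. Put $d=\dim\mathfrak z$. The family has dimension $d-1$. The algebra $\mathfrak n_p$ is the centralizer of $\nu$ in $\mathfrak l$, so it is constant along the family and contains $\mathfrak z$.

In Type II, the weights of $\mathfrak z$ in $\mathfrak g_{\mathbb C}$ span $\mathfrak z^*$. Choose independent weights $\alpha_1,\dots,\alpha_d$. Since $\operatorname{ad}p$ is invertible on each nonzero weight space, there are vectors $e_a,e_a'$ of weights $\alpha_a,-\alpha_a$ with

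$$\omega_p(e_a,e'_a)=1,\qquad a=1,\dots,d. \tag{4.2}$$

They form a symplectic basis of a $2d$-dimensional subspace of $p^\perp$.

**3.** Suppose that $\xi\ne0$, $X=X_\xi\in\mathfrak n_p$, and $B_1,\dots,B_m\in p^\perp$. After scaling $\xi$ and renumbering the $B_i$, there are two cases.

- If $\xi_0=1$, put $m'=m$ and $(Y_1,\dots,Y_m)=(B_1,\dots,B_m)$.
- If $\xi_0=0$ and $\xi_m=1$, put $m'=m-1$ and $(Y_1,\dots,Y_m)=(B_1,\dots,B_{m-1},A)$.

In both cases $\xi$ has $m'$ free coordinates, the system is a polynomial function of $(\xi,X,Y)$, and

$$(X,Y)\in L_p:=\mathfrak n_p\times(p^\perp)^{m'}\times\mathfrak g_{\mathbb C}^{\,m-m'}.$$

**Lemma 4.1.** *Let $\Sigma_p\subset L_p$ be defined by polynomial equations in $(p,X,Y)$ that are preserved by simultaneous conjugation and by scaling $p$. Let $p$ range over a constructible subset of dimension $e$ of a standard family. If $\operatorname{codim}_{L_p}\Sigma_p>e$ for all these $p$, then the corresponding systems and their conjugates lie in a proper algebraic subset.*

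*Proof.* The stabilizer of $\mathbb Cp$ preserves $\Sigma_p$. Conjugation therefore adds at most $n-\dim\mathfrak n_p$ dimensions. Counting $p$, conjugation, $(X,Y)$ and $\xi$ in turn, we obtain a constructible set of dimension at most

$$e+(n-\dim\mathfrak n_p)+(\dim\mathfrak n_p+mn-m'-e-1)+m'=(m+1)n-1.\qquad\square$$

Our sets $\Sigma_p$ will be cones. Every component of an algebraic cone $\Sigma\subset L$ passes through $0$. Hence, for every linear subspace $L'\subset L$,

$$\operatorname{codim}_L\Sigma\ge\operatorname{codim}_{L'}(\Sigma\cap L'). \tag{4.3}$$

We also impose a preliminary condition.

(P) *The element $B_1$ is regular semisimple, and the vectors $(\operatorname{ad}B_1)^jA$, $j\ge1$, span the sum of its root spaces. If $m\ge2$, the same holds with $B_2$ in place of $A$.*

This condition is Zariski open. It holds when the roots take distinct nonzero values at $B_1$ and all root components of $A$ and $B_2$ are nonzero. Thus (P) is generic. Under (P), the pair $A,B_1$ generates $\mathfrak g_{\mathbb C}$, and so does the pair $B_1,B_2$ when $m\ge2$.

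**4.** *Proof of Theorem 4.1.*

*Step 1. Localization.* Let (P) hold, and let $Q_\lambda$ have finite rank. Take $\Delta$ from Lemma 2.1(b), and let $S_0$ be the complex span of the $V_i(t)$, $t\in\Delta$. For $t\in\Delta$ the pair $(S,p)=(\operatorname{Ad}_{U(t)}S_0,\operatorname{Ad}_{U(t)}\lambda)$ satisfies

$$B_1,\dots,B_m\in S,\qquad p\perp S+[S,S]. \tag{4.4}$$

If $m=1$, then $\dot V_1=\operatorname{Ad}_{U^{-1}}[B_1,A]\in S_0$. In that case we add the condition $[B_1,A]\in S$ to (4.4).

Put $s=\dim S_0$. By the Plücker and Segre embeddings, these conditions define a closed algebraic subset of $\mathbb P(\Lambda^s\mathfrak g_{\mathbb C}\otimes\mathfrak g_{\mathbb C})$. Theorem 3.1 gives $\xi\ne0$ and a pair satisfying (4.4), with $p\neq0$, for which $S$ and $\mathbb Cp$ are invariant under $\operatorname{ad}X_\xi$.

Suppose that $m'=0$. Then $m=1$ and $X=B_1$. By (P), $S$ contains all root spaces, so $S+[S,S]=\mathfrak g_{\mathbb C}$. This contradicts (4.4).

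Thus $m'\ge1$ and $Y_1\in S$. It follows that

$$\omega_p\big((\operatorname{ad}X)^jY_1,Y_1\big)=0,\qquad j=1,3,5,\dots \tag{4.5}$$

We apply Lemma 4.1 to these equations.

*Step 2. Families of Type II.* Restrict (4.5) to the $2d$-dimensional subspace

$$X\in\mathfrak z,\qquad Y_1=\sum_a c_a(e_a+e_a'),\qquad Y_2=\dots=Y_m=0.$$

In the coordinates $x_a=\alpha_a(X)$ the equations become

$$\sum_{a=1}^dx_a^jc_a^2=0,\qquad j=1,3,5,\dots$$

The points $x$ at which the $x_a^2$ take exactly $q$ distinct nonzero values form a set of dimension at most $q$. For each such value, the Vandermonde determinant gives $\sum x_ac_a^2=0$, summed over the indices at which that value occurs. These are $q$ nontrivial equations in disjoint groups of the variables $c_a$.

The solution set thus has dimension at most $q+(d-q)=d$. By (4.3), $\operatorname{codim}\Sigma_p\ge d$. This exceeds the dimension $d-1$ of the family.

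*Step 3. Families of Type I.* We need only consider those $p$ for which $p^\perp$ is not a subalgebra. Indeed, if $m\ge2$, then $p^\perp$ contains all the $B_i$. If $m=1$, it contains $B_1$ and, by (4.1), $X=A+\xi_1B_1$. In either case (P) applies.

It suffices to show that $\omega_p([X,Y],Y)$ does not vanish identically on $\mathfrak n_p\times p^\perp$. Suppose that it does.

Let $b\le-2$ and $0\ne Y'\in\mathfrak g_b\cap p^\perp$. Since $[p,Y']\ne0$, there is $Y''\in\mathfrak g_{-2-b}\subset p^\perp$ with $\omega_p(Y',Y'')\ne0$. For $Y=Y'+Y''$ we get

$$\omega_p([h,Y],Y)=(2b+2)\,\omega_p(Y',Y'')\ne0.$$

Hence no such $Y'$ exists. As $\mathfrak g_b\subset p^\perp$ for $b\ne-2$, we conclude that $\mathfrak g_b=0$ for $b<-2$, that $\mathfrak g_2=\mathbb Cp$, and that $p^\perp=\bigoplus_{j\ge-1}\mathfrak g_j$.

Since $p^\perp$ is not a subalgebra, $\mathfrak g_{-1}\ne0$. The form $\omega_p$ is nondegenerate on $\mathfrak g_{-1}$, so $\dim\mathfrak g_{-1}\ge2$.

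If $X\in\mathfrak g_0$ commutes with $p$, then the bilinear form $\omega_p([X,\cdot],\cdot)$ is symmetric. By our supposition it vanishes on $\mathfrak g_{-1}$, so $X$ acts there as zero. These elements and $h$ span $\mathfrak g_0$, because $\mathfrak g_2=\mathbb Cp$. Thus $\mathfrak g_0$ acts on $\mathfrak g_{-1}$ by scalars, with $h$ acting by $-1$. But $\mathfrak g_0$ contains a Cartan subalgebra through $h$, and root spaces are one-dimensional. This is a contradiction.

Lemma 4.1 now proves the assertion about the rank. Finally, suppose that some abnormal multipliers of finite index have zero sum. Then the Hessian of the first one has finite positive and negative indices, and hence finite rank. This has been excluded, so $F$ is 2-normal. $\square$

**5.** *Proof of Theorem 4.2.* Let (P) hold. Let $\mathcal M$ be the preimage under $\chi$ of the complex Zariski closure of $\chi(\mathfrak h^\perp)$. It is a closed invariant cone, independent of $x_0$.

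Suppose that $Q_\lambda$ has finite index. By Lemma 2.1(a), the curve $[p(t)]$ lies in the projective set

$$p\in\mathcal M,\qquad p\perp B_1,\dots,B_m,\qquad p\perp[D,D].$$

Theorem 3.1 gives a point of this set and a vector $\xi\ne0$ with $X_\xi\in\mathfrak n_p$. We apply Lemma 4.1 to the equations

$$\omega_p(Y_i,Y_j)=0,\qquad 1\le i<j\le m. \tag{4.6}$$

In a symplectic space of dimension $2r$, the $m$-tuples satisfying (4.6) have codimension at least

$$\min\{m(m-1)/2,\ r\}. \tag{4.7}$$

Indeed, at a linearly independent tuple the equations have independent differentials. A dependent tuple satisfying (4.6) spans an isotropic subspace, whose dimension is at most $r$. One of its members then lies in the span of at most $r$ others, which is a condition of codimension at least $r$.

For Type I, $p^\perp$ is not a subalgebra, by (P). It therefore contains a symplectic plane. Since $m\ge2$, (4.3) and (4.7) give $\operatorname{codim}\Sigma_p\ge1$.

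For Type II, we have $\chi(\zeta+\nu)=\chi(\zeta)$, and $\chi$ is finite on a Cartan subalgebra. The cone $\mathfrak z\cap\mathcal M$ thus has dimension at most $\min\{\rho,d\}$. The part of the family lying in $\mathcal M$ has dimension $e\le\min\{\rho,d\}-1$. By (4.2), (4.3), (4.7) and (1.3),

$$\operatorname{codim}\Sigma_p\ge\min\{m(m-1)/2,\ d\}>e.$$

Lemma 4.1 completes the proof. $\square$

**6.** The same method carries the corank-one theorem of [4, 7] over to bilinear systems.

**Theorem 4.3.** *Let $m\ge1$. For generic real $N\times N$ matrices $A,B_1,\dots,B_m$, the end-point mapping of $\dot x=(A+\sum u_iB_i)x$ has corank at most one for every $x(0)\ne0$, every $T>0$ and every integrable control.*

*Proof.* Corank at least two gives a plane $P(t)$ of row solutions of the adjoint equation with $P(t)B_ix(t)=0$ for all $i$. When $m=1$, differentiation also gives $P(t)[A,B_1]x(t)=0$. Apply Theorem 3.1 in $\mathbb C^N\otimes\Lambda^2(\mathbb C^N)^*$. We obtain a pair $([x],P)$ that satisfies these equations and is preserved by some $X_\xi$, $\xi\ne0$.

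The group $GL_N(\mathbb C)$ has at most two orbits on pairs $([x],P)$. Hence the triples $(X,[x],P)$ in which $X$ preserves the pair form a set of dimension $N^2$. Each $B_i$, $i\le m'$, satisfies two independent linear equations, while $\xi$ has $m'$ parameters. For $m'\ge1$ the resulting systems therefore lie in a proper algebraic subset.

If $m'=0$, then $X=B_1$, which generically has simple eigenvalues $\beta_j$. In this case $x$ is an eigenvector $x_i$, and $P$ contains a left eigenvector $p_j$ with $j\ne i$. But $p_j[A,B_1]x_i=(\beta_i-\beta_j)p_jAx_i$ is generically nonzero. $\square$

## 5. Consequences for extremal problems

**1.** We return to the problem (1.2).

**Theorem 5.1.** *Let (1.3) hold. For a generic system (1.1), the following statements are true for all $T$, $x_0$ and $u$.*

(a) *There are a finite-dimensional subspace $\mathcal N\subset C_0^\infty$ and a constant $C$, both depending on these data, such that every $x$ near $F(u)$ equals $F(u+v)$ with $v\in\mathcal N$ and $|v|\le C\operatorname{dist}(x,F(u))^{1/2}$.*

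(b) *If $u$ is a local minimum of $J\circ F$ for a function $J$ on $M$, then $F(u)$ is a local minimum of $J$.*

(c) *If $u$ is a local minimum in (1.2), then the conclusion of Theorem A holds with $\lambda^0=1$.*

*Proof.* Statement (a) follows from Theorem 4.2 and Lemma 2.2, and it implies (b). A multiplier in Theorem A with $\lambda^0=0$ would be abnormal and of finite index. Theorem 4.2 excludes this, which proves (c). $\square$

**Example.** Consider $i\dot\psi=(H_0+\sum u_jH_j)\psi$ with generic traceless Hermitian $N\times N$ matrices. Let $T>0$ be arbitrary.

For pure states, $M=\mathbb{CP}^{N-1}$ and $\rho=1$. Every local extremum on $M$ of an expectation $(O\psi,\psi)$, with $O$ Hermitian, is global. Hence two controls suffice to exclude traps, simultaneously for all initial states and all observables.

For gates, $M=SU(N)$ and $\rho=N-1$. Every local maximum of the fidelity $|\operatorname{tr}(U_1^*U)|^2$ on the group is global [10]. Hence its maximization over controls has no traps if $m(m-1)/2\ge N-1$. For two qubits, three generic fields are enough.

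**2.** For systems without drift, one more equation is available.

**Theorem 5.2.** *Let $r\ge3$ and $(r-1)(r-2)/2\ge\ell-1$. Consider the right-invariant distribution on $G$ spanned by $r$ generic elements of $\mathfrak g$. For every smooth metric on this distribution, invariant or not, every length minimizer parametrized with constant speed is a normal geodesic. In particular, it is smooth.*

*Proof.* Write $r=m+1$. Denote the generators by $A,B_1,\dots,B_m$; all of them are now controlled. A nonconstant minimizer of constant speed minimizes the energy. If it is not normal, Theorem A gives an abnormal multiplier of finite index. Lemma 2.1(a), with zero drift and $r$ controls, gives $p(t)\perp D+[D,D]$. The control is nonzero almost everywhere, so Theorem 3.1 applies.

After renumbering the generators, we may take $\xi_0=1$. We obtain (4.6) together with $\langle p,X\rangle=0$. Type I is treated as in Theorem 4.2. In Type II the additional equation is nontrivial, because $\langle p,X\rangle=\langle\zeta,X\rangle$ on $\mathfrak z$ and the form is nondegenerate there. This equation does not involve $Y$. Since $d\le\ell$,

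$$\operatorname{codim}\Sigma_p\ge1+\min\{m(m-1)/2,\ d\}\ge d.$$

Lemma 4.1 now applies. $\square$

## 6. Exactness of the threshold

For compact $G$ the form $\langle\cdot,\cdot\rangle$ is positive definite, so $\rho\ge1$. Condition (1.3) then reduces to its second inequality.

**Theorem 6.1.** *Let $G$ be compact, $m\ge1$ and $m(m-1)/2<\rho$. There is a nonempty open set of systems, each of which has a point $x_0$ and a constant control $u$ with the following property. For all sufficiently small $T>0$, the control $u$ is a local minimum in $L^\infty$ of $J\circ F$, for some smooth $J$ with $dJ(F(u))\ne0$. In particular, $F$ is not open at $u$ in $L^\infty$.*

We prove the theorem in three steps. The last one uses the Goh transformation, as in the rigidity theory of [2]. We write $Bw=\sum w_aB_a$.

*Step 1. A persistent extremal.* We construct an open set of systems having $u\in\mathbb R^m$ and $p\in\operatorname{Ad}(G)\mathfrak h^\perp$ such that, with $X=A+Bu$,

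$$[X,p]=0,\qquad\langle p,B_a\rangle=0,\qquad\omega_p(B_a,B_b)=0, \tag{6.1}$$

$$\Lambda(w):=\omega_p(Bw,[Bw,X])>0\qquad(w\ne0). \tag{6.2}$$

Let $\mathfrak t$ be a Cartan subalgebra. The semialgebraic set $\mathfrak t\cap\operatorname{Ad}(G)\mathfrak h^\perp$ has dimension $\rho$, since $\chi$ is finite on $\mathfrak t$. Choose in it a $\rho$-dimensional manifold $P$ on which each root vanishes either everywhere or nowhere. Fix $p_0\in P$. Choose the positive roots so that $\alpha(p_0)\ge0$, and take $A\in\mathfrak t$ with $\alpha(A)>0$ for all of them.

Identify each real root plane isometrically with $\mathbb C$, so that $[\eta,y]_\alpha=i\alpha(\eta)y_\alpha$ for $\eta\in\mathfrak t$. Then

$$\omega_\eta(y,y')=\sum_{\alpha>0}\alpha(\eta)\operatorname{Im}(\bar y_\alpha y'_\alpha).$$

Since $1+m(m-1)/2\le\rho$, there are positive roots $\alpha_0$ and $\alpha_{ab}$, $1\le a<b\le m$, that are independent on $T_{p_0}P$. By the choice of $P$, they are positive at $p_0$. Define the $B_a$ by

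$$(B_a)_{\alpha_0}=1+ia,\qquad (B_a)_{\alpha_{ab}}=1,\qquad (B_b)_{\alpha_{ab}}=-i(b-a)\frac{\alpha_0(p_0)}{\alpha_{ab}(p_0)},$$

with all other components zero. These vectors are linearly independent and orthogonal to $\mathfrak t$. For $a<b$,

$$\omega_\eta(B_a,B_b)=(b-a)\Big(\alpha_0(\eta)-\frac{\alpha_0(p_0)}{\alpha_{ab}(p_0)}\,\alpha_{ab}(\eta)\Big). \tag{6.3}$$

The functionals (6.3) vanish at $p_0$ and are independent on $T_{p_0}P$.

As $A$ is regular, there is a smooth mapping $X\mapsto g(X)\in G$ near $A$ with $g(A)=I$ and $X\in\operatorname{Ad}_{g(X)}\mathfrak t$. For $\eta\in P$ put $p=\operatorname{Ad}_{g(A+Bu)}\eta$. This element commutes with $A+Bu$. Consider the mapping

$$(u,\eta)\mapsto\Big(\big(\langle p,B_a\rangle\big)_a,\ \big(\omega_p(B_a,B_b)\big)_{a<b}\Big).$$

It vanishes at $(0,p_0)$. At that point its first group of components has zero derivative in $\eta$. Their derivative in $u$ is the positive definite matrix

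$$\sum_{\alpha>0}\frac{\alpha(p_0)}{\alpha(A)}\operatorname{Re}\big(\overline{(B_a)_\alpha}\,(B_b)_\alpha\big).$$

Together with (6.3), this shows that the mapping is a submersion there. By the implicit function theorem, every nearby system has a nearby solution of (6.1).

At the system just constructed,

$$\Lambda(w)=-\sum_{\alpha>0}\alpha(p_0)\alpha(A)\,|(Bw)_\alpha|^2$$

is negative definite. It remains so nearby. Replacing $p$ by $-p$ gives (6.2).

*Step 2. The initial point.* Fix a system satisfying (6.1) and (6.2). Choose $x_0$ whose isotropy algebra $\mathfrak h$ is orthogonal to $p$. Then $\omega_p$ vanishes on $\mathfrak h$. For the constant control $u$ we have $V(t)w=\operatorname{Ad}_{e^{-tX}}Bw$.

We claim that $V(t)w\notin\mathfrak h$ for all small $t\ne0$ and all $w\ne0$. Otherwise there are nonzero $t_j\to0$ and unit vectors $w_j\to w$ with $V(t_j)w_j\in\mathfrak h$. Then $Bw\in\mathfrak h$, and

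$$0=\omega_p(Bw,V(t_j)w_j)=t_j\Lambda(w)+o(t_j).$$

This contradicts (6.2).

Replace $x_0$ by $e^{tX}x_0$ for such a $t$. The new isotropy algebra is still orthogonal to $p$, and now $\pi B$ is injective.

*Step 3. The estimate.* Let $T\le1$ and $\|v\|_\infty\le\delta$. Put

$$w(t)=\int_0^tv\,ds,\qquad y=Vw,\qquad W=e^yZ.$$

Below, the positive constants $c,C$ do not depend on small $T$ and $\delta$. We have $Z(0)=I$ and $\dot Z=RZ$, where

$$R=e^{-y}(Vv)e^y-e^{-y}\frac{d}{dt}e^y=-\dot Vw-\tfrac12[Vw,Vv]+\tfrac12[Vw,\dot Vw]+O(\delta|w|^2).$$

By (6.1) and (6.2), for small $\delta$,

$$|R|\le C|w|,\qquad\langle p,R\rangle=\tfrac12\Lambda(w)+O(\delta|w|^2)\ge c|w|^2.$$

Put $z=\log Z(T)$. Then

$$z=\int_0^TR\,dt+O\big(\|R\|_{L^1}^2\big),\qquad\|R\|_{L^1}^2\le CT\|w\|_{L^2}^2.$$

For small $T$ it follows that $\langle p,z\rangle\ge c|z|^2/T$. Furthermore,

$$\Phi(v)=\pi\big(V(T)w(T)+z\big)+O\big(|w(T)|^2+|z|^2\big).$$

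By Step 2, $\pi V(T)$ is uniformly injective for small $T$. Hence $|w(T)|\le C(|\Phi(v)|+|z|)$. Since $p$ is orthogonal to $\mathfrak h$ and to $V(T)w(T)$, we obtain, for small $T$,

$$\langle p,\Phi(v)\rangle\ge\frac cT|z|^2-C\big(|\Phi(v)|^2+|z|^2\big)\ge-C|\Phi(v)|^2.$$

In the chart at $F(u)$ put $J(b)=\langle p,b\rangle+C|b|^2$ near $b=0$, and extend $J$ smoothly to $M$. This function has the required properties. $\square$

*Remark.* For compact $G$, Theorems 5.1 and 6.1 give an exact criterion. A generic system has an end-point mapping that is open in $L^\infty$ for all initial points and all final times if and only if $m(m-1)/2\ge\rho$. Below this threshold the mapping is still generically 2-normal, by Theorem 4.1. We make no assertion about its openness for large $T$ in that range.

## References

1. A. V. Arutyunov, "Second-order conditions in extremal problems. The abnormal points", Trans. Amer. Math. Soc. 350, 4341–4365 (1998).
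2. A. A. Agrachev and A. V. Sarychev, "Abnormal sub-Riemannian geodesics: Morse index and rigidity", Ann. Inst. H. Poincaré Anal. Non Linéaire 13, 635–690 (1996).
3. A. A. Agrachev and Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, Berlin (2004).
4. B. Bonnard and I. Kupka, "Generic properties of singular trajectories", Ann. Inst. H. Poincaré Anal. Non Linéaire 14, 167–186 (1997).
5. A. A. Agrachev and J.-P. Gauthier, "On the subanalyticity of Carnot–Caratheodory distances", Ann. Inst. H. Poincaré Anal. Non Linéaire 18, 359–382 (2001).
6. Y. Chitour, F. Jean and E. Trélat, "Genericity results for singular curves", J. Differential Geom. 73, 45–73 (2006).
7. Y. Chitour, F. Jean and E. Trélat, "Singular trajectories of control-affine systems", SIAM J. Control Optim. 47, 1078–1095 (2008).
8. R. Montgomery, "Singular extremals on Lie groups", Math. Control Signals Systems 7, 217–234 (1994).
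9. H. Rabitz, M. Hsieh and C. Rosenthal, "Quantum optimally controlled transition landscapes", Science 303, 1998–2001 (2004).
10. P. de Fouquieres and S. G. Schirmer, "A closer look at quantum control landscapes and their implication for control optimization", arXiv:1004.3492.
11. B. Russell, H. Rabitz and R.-B. Wu, "Quantum control landscapes are almost always trap free: a geometric assessment", arXiv:1608.06198.
12. A. Pechen and N. Il'in, "Trap-free manipulation in the Landau–Zener system", Phys. Rev. A 86, 052117 (2012).
13. R. Bott, "Vector fields and characteristic numbers", Michigan Math. J. 14, 231–244 (1967).
14. B. S. Goh, "Necessary conditions for singular extremals involving multiple control variables", SIAM J. Control 4, 716–731 (1966).
15. P. Griffiths and J. Harris, Principles of Algebraic Geometry, Wiley, New York (1978).
16. D. H. Collingwood and W. M. McGovern, Nilpotent Orbits in Semisimple Lie Algebras, Van Nostrand Reinhold, New York (1993).
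17. R. W. Richardson, "Commuting varieties of semisimple Lie algebras and algebraic groups", Compositio Math. 38, 311–327 (1979).
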